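\documentclass{ifacconf}
\usepackage{natbib}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newenvironment{proof}{\textit{Proof.}}{\hfill{\tiny $\blacksquare$}}

\newcommand{\one}{\mathbf{1}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\bmat}[1]{\begin{bmatrix}#1\end{bmatrix}}
\newcommand{\Sm}{\mathrm{S}}
\newcommand{\Um}{\mathrm{U}}
\newcommand{\Ss}{\mathcal{S}}
\newcommand{\Us}{\mathcal{U}}
\DeclareMathOperator{\ver}{vert}

\begin{document}
\begin{frontmatter}

\title{A short proof of data-based\\ guarantees of set invariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For a discrete-time linear system with noise-free input-state data,
Bisoffi, De Persis and Tesi gave a linear program whose solutions yield
state-feedback gains that make a given polytope, with the origin in its
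interior, $\lambda$-contractive under polyhedral input constraints. They
also showed that the program yields all such gains if the data matrix has
full row rank. We prove both statements from the definitions, by choosing
one longest vector and one shortest vector. Farkas' lemma, linear
programming duality, closedness of finitely generated cones and the vertex
representation of polytopes are not used. A few more lines show that,
without the rank condition, the program yields exactly the gains that work
for every system consistent with the data.
\end{abstract}

\end{frontmatter}

\section{INTRODUCTION}\label{sec:intro}

In direct data-driven control, measured trajectories take the place of a
model in the design of a feedback law. For linear systems,
\cite{willems} showed that one sufficiently exciting experiment on a
controllable plant represents all its trajectories of a given length.
\cite{depersis} derived from this a parametrization of closed loops by
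data, and \cite{waarde} determined what can be designed from poorer data.

State and input constraints were brought into this parametrization by
\cite{bisoffi19}. Their main result, Theorems~1 and~2 of that paper,
concerns a linear program built from noise-free data. Every solution gives
a gain that makes a prescribed polytope $\lambda$-contractive and respects
the input constraints. Under a rank condition, every such gain comes from
a solution.

The proof in \cite{bisoffi19} is brief because it imports two results. The
first is the characterization of contractive polytopes by a nonnegative
matrix \citep[Thm.~4.43]{blanchini}, which belongs to a line of work going
back to \cite{bitsoris} and \cite{vassilaki}. It is derived from the affine
form of Farkas' lemma in \cite{hennet} and \citet[Thm.~3.2]{horvath14},
and from linear programming duality in \citet[Thm.~7.1]{horvath16}. The
later treatment of noisy data in \cite{bisoffi20} also rests on Farkas'
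lemma. The second import, used tacitly for the input constraints, is that
a polytope is the convex hull of its vertices.

In this paper we give a complete proof that imports neither result. Its
only nonalgebraic tool is that a continuous function attains its extrema
on a compact set. The saving comes from boundedness of the polytope, which
is assumed in the theorem and which Farkas' lemma does not exploit.
Boundedness lets us test contractivity in every direction, so each row of
the nonnegative matrix can be sought as a convex combination instead of a
conic one. The combination with the shortest residual then has residual
zero.

The individual devices are classical. The shortest-vector step is the
nearest-point proof of the alternative of \cite{gordan}; see
\citet[\S16]{vnm}. It is also one iteration of von Neumann's algorithm
\citep{dantzig,pena}. Its geometric content is the description of the
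polar of a polytope \citep[\S2.3]{ziegler}. The longest-vector step is the
usual way to find an extreme point, and the closed-loop identity is due to
\cite{depersis}. Our contribution is the shorter route to the theorem,
which Remark~\ref{rem:comparison} compares with the existing one.

Section~\ref{sec:prelim} fixes the setting and Section~\ref{sec:main}
contains the proof. Section~\ref{sec:norank} treats data that violate the
rank condition. An example and conclusions follow in
Sections~\ref{sec:example} and~\ref{sec:conclusion}.

\textbf{Notation.}
Inequalities between vectors or matrices hold entrywise. We write $\one$
for a column of ones, $I_n$ for the identity of order $n$, and $|\cdot|$
for the Euclidean norm of a row or a column. A point $s$ of a polyhedron
$\Ss$ is a \emph{vertex} if $s\pm h\in\Ss$ forces $h=0$, and $\ver\Ss$
collects the vertices.\footnote{Such a point is also a vertex in the other
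usual senses. The constraints active at $s$ have full column rank, since
otherwise a small nonzero $h$ in their kernel would give $s\pm h\in\Ss$.
So they determine $s$, and their sum is maximized over $\Ss$ at $s$ only.}

\section{PROBLEM STATEMENT AND PRELIMINARIES}\label{sec:prelim}

\subsection{Problem statement}

The plant is
\begin{equation}\label{eq:sys}
x^+=Ax+Bu,\qquad x\in\real^n,\ u\in\real^m,
\end{equation}
with $A$ and $B$ unknown. The constraint sets are
\begin{equation}\label{eq:sets}
\Ss:=\{x\colon \Sm x\le\one\},\qquad \Us:=\{u\colon \Um u\le\one\},
\end{equation}
and $\Sm^{(1)},\dots,\Sm^{(n_s)}$ denote the rows of $\Sm$. Throughout the
paper $\Ss$ is \emph{bounded}. It is thus compact and convex with the
origin in its interior, that is, a polyhedral C-set. The set $\Us$ may be
unbounded.

A noise-free experiment of length $T$ on \eqref{eq:sys} provides
\begin{subequations}\label{eq:data}
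\begin{align}
U_{0,T}&:=\bmat{u_d(0)&\dots&u_d(T-1)},\\
X_{0,T}&:=\bmat{x_d(0)&\dots&x_d(T-1)},\\
X_{1,T}&:=\bmat{x_d(1)&\dots&x_d(T)},
\end{align}
\end{subequations}
which obey
\begin{equation}\label{eq:dyn}
X_{1,T}=\bmat{B&A}\Theta,\qquad \Theta:=\bmat{U_{0,T}\\X_{0,T}}.
\end{equation}

\begin{definition}\label{def:safe}
Fix $\lambda\in[0,1]$. The set $\Ss$ is \emph{$\lambda$-contractive} for
$x^+=Fx$ if
\begin{equation}\label{eq:inf}
\inf\{\mu\ge0\colon Fx\in\mu\Ss\}\le\lambda\quad\forall x\in\Ss.
\end{equation}
A gain $K$ is \emph{safe} for $(A,B)$ if $\Ss$ is $\lambda$-contractive
for $x^+=(A+BK)x$ and is \emph{admissible} for $\Us$, meaning that
$Kx\in\Us$ for all $x\in\Ss$.
\end{definition}

\cite{bisoffi19} take $\lambda<1$. We also allow $\lambda=1$, which is
plain invariance, since it needs no extra argument.

\begin{problem}\label{prob}
Given $\Ss$, $\Us$ and $\lambda$, obtain from \eqref{eq:data} a gain that
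is safe for $(A,B)$.
\end{problem}

\subsection{Preliminaries on contractivity}

If $y\in\mu\Ss$ then $\Sm y\le\mu\one$, and the converse holds for
$\mu>0$. Hence \eqref{eq:inf} says precisely that
\begin{equation}\label{eq:contr}
\Sm Fx\le\lambda\one\quad\forall x\in\Ss.
\end{equation}
Let $V(x):=\max_j\Sm^{(j)}x$. For each $x\ne0$,
\begin{equation}\label{eq:V}
V(x)>0\quad\text{and}\quad x/V(x)\in\Ss,
\end{equation}
because $V(x)\le0$ would put the whole ray through $x$ in the bounded set
$\Ss$.

\section{DATA-BASED GUARANTEES FOR $\lambda$-CONTRACTIVITY}\label{sec:main}

The linear program of \cite{bisoffi19} asks for $G_K\in\real^{T\times n}$
and $P\in\real^{n_s\times n_s}$ with
\begin{subequations}\label{eq:LP}
\begin{align}
&P\ge0,\quad P\one\le\lambda\one,\label{eq:LPa}\\
&P\Sm=\Sm X_{1,T}G_K,\label{eq:LPb}\\
&\Um U_{0,T}G_Ks\le\one\quad\forall s\in\ver\Ss,\label{eq:LPc}\\
&X_{0,T}G_K=I_n.\label{eq:LPd}
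\end{align}
\end{subequations}
The two theorems below are their Theorems~1 and~2. Both proofs use the
identity obtained by multiplying \eqref{eq:dyn} by $G_K$:
\begin{equation}\label{eq:cl}
\Theta G_K=\bmat{K\\I_n}\ \Longrightarrow\ X_{1,T}G_K=A+BK.
\end{equation}

\begin{theorem}\label{thm:suff}
Let $\Ss$ and $\Us$ be as in \eqref{eq:sets} with $\Ss$ bounded, let
$\lambda\in[0,1]$, and let the data satisfy \eqref{eq:dyn}. If $(G_K,P)$
solves \eqref{eq:LP}, then $K=U_{0,T}G_K$ is safe for $(A,B)$.
\end{theorem}

\begin{proof}
By \eqref{eq:LPd}, identity \eqref{eq:cl} applies. So for $x\in\Ss$,
\[
\Sm(A+BK)x=P\Sm x\le P\one\le\lambda\one,
\]
which is \eqref{eq:contr}.

Let $c$ be a row of $\Um K$. The maximizers of $cx$ over $\Ss$ form a
nonempty compact set; let $s$ be a \emph{longest} one. If $s\pm h\in\Ss$,
then $ch=0$, so both points are maximizers and
\[
2|s|^2\ge|s+h|^2+|s-h|^2=2|s|^2+2|h|^2.
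\]
Thus $h=0$ and $s$ is a vertex. By \eqref{eq:LPc}, $cx\le cs\le1$ for all
$x\in\Ss$, which is admissibility.
\end{proof}

\begin{theorem}\label{thm:nec}
In the setting of Theorem~\ref{thm:suff}, let $\Theta$ have full row rank.
Then a safe gain for $(A,B)$ exists if and only if \eqref{eq:LP} is
feasible. Moreover, every safe gain equals $U_{0,T}G_K$ for some solution
$(G_K,P)$ of \eqref{eq:LP}.
\end{theorem}

\begin{proof}
Given Theorem~\ref{thm:suff}, only the last assertion needs proof. Let $K$
be safe, and use the rank condition to solve the left-hand equation of
\eqref{eq:cl} for $G_K$. Then $K=U_{0,T}G_K$, \eqref{eq:LPd} holds, and
\eqref{eq:LPc} holds by admissibility.

We build $P$ row by row. Let $c$ be a row of $\Sm X_{1,T}G_K$, so that
$cx\le\lambda$ on $\Ss$ by \eqref{eq:cl} and \eqref{eq:contr}. Let $r$ be
a \emph{shortest} vector in the convex hull of the rows
\[
q_j:=c-\lambda\Sm^{(j)},\qquad j=1,\dots,n_s.
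\]
Suppose $r\ne0$, and pick $j$ with $\Sm^{(j)}r^\top=V(r^\top)$. By
\eqref{eq:V}, $cr^\top\le\lambda V(r^\top)$, that is, $q_jr^\top\le0$.
For small $t>0$ we then have
\[
|(1-t)r+tq_j|^2\le(1-t)^2|r|^2+t^2|q_j|^2<|r|^2,
\]
against the choice of $r$. So $r=0$, which means
$c=\lambda\sum_j\alpha_j\Sm^{(j)}$ with $\alpha_j\ge0$ and
$\sum_j\alpha_j=1$. Taking $\lambda\,[\alpha_1\ \dots\ \alpha_{n_s}]$ as
the corresponding row of $P$ gives \eqref{eq:LPa} and \eqref{eq:LPb}.
\end{proof}

The proof covers $\lambda=0$, redundant rows of $\Sm$ and degenerate
vertices without separate cases. It also shows that one may require
$P\one=\lambda\one$ in \eqref{eq:LPa}.

\begin{remark}\label{rem:comparison}
Write out the proof of \cite{bisoffi19} in full, using the derivation in
\cite{horvath14} and the short proof of Farkas' lemma by \cite{kager}.
Besides \eqref{eq:cl}, it then consists of the following steps.
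\begin{enumerate}
\item Finitely generated cones are closed, by a minimal-support argument
and passage to a subsequence.
\item Projection onto such a cone gives the conic Farkas lemma.
\item Adding a variable gives the affine Farkas lemma, which is applied to
each row.
\item Every point of $\Ss$ is a convex combination of vertices.
\end{enumerate}
Here steps 1 and 3 disappear. The convex hull of the $q_j$ is compact as a
continuous image of a simplex, and the bound on $P\one$ is built into the
weights. Step 2 shrinks to one displayed inequality, and step 4 to finding
a single vertex. The proofs of Farkas' lemma by \cite{dax} and \cite{avis}
avoid step 1, but go through an active-set or pivoting method, and steps 3
and 4 remain. This is the sense in which the present proof is simpler than
the complete proofs known to us. We claim no new proof of Farkas' lemma
for general polyhedra.
\end{remark}

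\begin{remark}\label{rem:unavoidable}
No proof of Theorem~\ref{thm:nec} can avoid establishing the model-based
characterization, since the theorem contains it. Take $A=0$, $B=I_n$,
$\Um=0$, $x_d(0)=0$ and the inputs $e_1,0,e_2,0,\dots,e_n,0$, where the
$e_i$ are the unit vectors. Then $\Theta$ is a permutation matrix. If
$\Ss$ is $\lambda$-contractive for $x^+=Fx$, the theorem with $K=F$ gives
$P\ge0$ with $P\one\le\lambda\one$ and $P\Sm=\Sm F$.
\end{remark}

\subsection{Decay rate}

For a safe gain and $F=A+BK$, \eqref{eq:contr} and \eqref{eq:V} give
$V(Fx)\le\lambda V(x)$ for all $x$. The function $V$ is continuous,
positively homogeneous and positive away from the origin, so it lies
between two positive multiples of $|x|$. For $\lambda<1$ the origin is
therefore exponentially stable. This is the polyhedral Lyapunov argument
of \cite{vassilaki}, and it needs no spectral characterization of
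contractivity.

\section{DESIGN WITHOUT THE RANK CONDITION}\label{sec:norank}

Following \cite{waarde}, call $(\hat A,\hat B)$ \emph{consistent} if it
satisfies \eqref{eq:dyn} in place of $(A,B)$. If $\Theta$ has full row
rank, only $(A,B)$ is consistent. In general, the data guarantee safety of
a gain only if it is safe for all consistent pairs, and \eqref{eq:LP}
captures exactly these gains.

\begin{proposition}\label{prop:norank}
In the setting of Theorem~\ref{thm:suff}, a gain $K$ is safe for every
consistent pair if and only if $K=U_{0,T}G_K$ for some solution $(G_K,P)$
of \eqref{eq:LP}.
\end{proposition}

\begin{proof}
Sufficiency is Theorem~\ref{thm:suff} applied to each consistent pair. For
necessity, project orthogonally onto the range of $\Theta$ to write
\[
\bmat{K\\I_n}=\Theta G_K+E,\qquad E^\top\Theta=0.
\]
For every $t\in\real$, the matrix $\bmat{B&A}+tE^\top$ defines a
consistent pair, whose closed-loop matrix is $A+BK+tE^\top E$. All these
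matrices map $\Ss$ into the bounded set $\Ss$, so $E^\top Ex=0$ on $\Ss$.
Since $\Ss$ has interior points, $E=0$. Thus $G_K$ solves the left-hand
equation of \eqref{eq:cl}. The rank condition served no other purpose in
the proof of Theorem~\ref{thm:nec}, so the rest of that proof applies.
\end{proof}

The step $E=0$ is the counterpart of \citet[Lemma~15]{waarde}, and follows
from that lemma when $\lambda<1$. Boundedness of $\Ss$ replaces the
spectral radius and nilpotency arguments used there.

\section{NUMERICAL EXAMPLE}\label{sec:example}

We illustrate Proposition~\ref{prop:norank} on the example of
\cite{vassilaki}, as used in \cite{bisoffi19}. The plant is
\[
A=\bmat{0.8&0.5\\-0.4&1.2},\qquad B=\bmat{0\\1},
\]
the input constraint is $|u|\le7$, and $\lambda=0.84$. The rows of $\Sm$
are $a,-a,b,-b$ with $a=[0.2\ \ 0.4]$ and $b=[-0.15\ \ 0.2]$. The vertices
of $\Ss$ are $\pm(-2,3.5)$ and $\pm(6,-0.5)$.

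Take the two samples $U_{0,2}=[-0.7\ \ {-0.15}]$ and
\[
X_{0,2}=\bmat{0&0.5\\1&0.5},\qquad X_{1,2}=\bmat{0.5&0.65\\0.5&0.25}.
\]
The $3\times2$ matrix $\Theta$ cannot have full row rank. Constraint
\eqref{eq:LPd} forces
\[
G_K=\bmat{-1&1\\2&0},\qquad F:=X_{1,2}G_K=\bmat{0.8&0.5\\0&0.5},
\]
and $K=[0.4\ \ {-0.7}]$. The identities
\[
aF=0.77\,a+0.04\,(-b),\qquad bF=0.2025\,(-a)+0.53\,b
\]
and their negatives give a matrix $P\ge0$ with row sums $0.81$ and
$0.7325$, both below $\lambda$. At the vertices $|Ks|\le3.25$. Hence
\eqref{eq:LP} is feasible, and this $K$ is the only gain that is safe for
all consistent pairs.

\section{CONCLUSIONS}\label{sec:conclusion}

For noise-free data and a bounded polyhedral state set, the main result of
\cite{bisoffi19} follows from one matrix identity and two extremal
choices. A longest maximizer is a vertex, which settles the input
constraints. A shortest residual is zero, which produces the contractivity
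certificate. Without the rank condition, the same linear program describes
the gains that are safe for all systems consistent with the data. Noisy
data are not treated here; for these see \cite{bisoffi20}.

\begin{thebibliography}{99}

\bibitem[Avis and Kaluzny(2004)]{avis}
Avis, D. and Kaluzny, B. (2004). Solving inequalities and proving Farkas's
lemma made easy. \emph{Amer. Math. Monthly}, 111(2), 152--157.

\bibitem[Bisoffi et~al.(2019)]{bisoffi19}
Bisoffi, A., De Persis, C., and Tesi, P. (2019). Data-based guarantees of
set invariance properties. arXiv:1911.12293.

\bibitem[Bisoffi et~al.(2020)]{bisoffi20}
Bisoffi, A., De Persis, C., and Tesi, P. (2020). Controller design for
robust invariance from noisy data. arXiv:2007.13181.

\bibitem[Bitsoris(1988)]{bitsoris}
Bitsoris, G. (1988). Positively invariant polyhedral sets of discrete-time
linear systems. \emph{Int. J. Control}, 47(6), 1713--1726.

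\bibitem[Blanchini and Miani(2008)]{blanchini}
Blanchini, F. and Miani, S. (2008). \emph{Set-Theoretic Methods in
Control}. Birkh\"auser. Theorem number as cited in arXiv:1911.12293.

\bibitem[Dantzig(1992)]{dantzig}
Dantzig, G.B. (1992). An $\epsilon$-precise feasible solution to a linear
program with a convexity constraint in $1/\epsilon^2$ iterations
independent of problem size. Technical report, Stanford University.

\bibitem[Dax(1997)]{dax}
Dax, A. (1997). An elementary proof of Farkas' lemma. \emph{SIAM Review},
39(3), 503--507.

\bibitem[De Persis and Tesi(2019)]{depersis}
De Persis, C. and Tesi, P. (2019). Formulas for data-driven control:
Stabilization, optimality and robustness. arXiv:1903.06842.

\bibitem[Gordan(1873)]{gordan}
Gordan, P. (1873). Ueber die Aufl\"osung linearer Gleichungen mit reellen
Coefficienten. \emph{Math. Ann.}, 6, 23--28.

\bibitem[Hennet(1989)]{hennet}
Hennet, J.-C. (1989). Une extension du lemme de Farkas et son application
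au probl\`eme de r\'egulation lin\'eaire sous contraintes. \emph{C. R.
Acad. Sci. Paris, S\'er. I}, 308, 415--419.

\bibitem[Horv\'ath et~al.(2014)]{horvath14}
Horv\'ath, Z., Song, Y., and Terlaky, T. (2014). A novel unified approach
to invariance conditions for a linear dynamical system. arXiv:1405.5167.

\bibitem[Horv\'ath et~al.(2016)]{horvath16}
Horv\'ath, Z., Song, Y., and Terlaky, T. (2016). Invariance conditions for
nonlinear dynamical systems. arXiv:1607.01107.

\bibitem[Kager(2022)]{kager}
Kager, W. (2022). A short simple proof of closedness of convex cones and
Farkas' lemma. arXiv:2208.11678.

\bibitem[Pe\~na et~al.(2015)]{pena}
Pe\~na, J., Rodr\'iguez, D., and Soheili, N. (2015). On the von Neumann
and Frank-Wolfe algorithms with away steps. arXiv:1507.04073.

\bibitem[van Waarde et~al.(2019)]{waarde}
van Waarde, H.J., Eising, J., Trentelman, H.L., and Camlibel, M.K. (2019).
Data informativity: a new perspective on data-driven analysis and control.
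arXiv:1908.00468.

\bibitem[Vassilaki et~al.(1988)]{vassilaki}
Vassilaki, M., Hennet, J.-C., and Bitsoris, G. (1988). Feedback control of
linear discrete-time systems under state and control constraints.
\emph{Int. J. Control}, 47(6), 1727--1735.

\bibitem[von Neumann and Morgenstern(1944)]{vnm}
von Neumann, J. and Morgenstern, O. (1944). \emph{Theory of Games and
Economic Behavior}. Princeton University Press.

\bibitem[Willems et~al.(2005)]{willems}
Willems, J.C., Rapisarda, P., Markovsky, I., and De Moor, B.L.M. (2005).
A note on persistency of excitation. \emph{Systems \& Control Letters},
54(4), 325--329.

\bibitem[Ziegler(1995)]{ziegler}
Ziegler, G.M. (1995). \emph{Lectures on Polytopes}. Springer.

\end{thebibliography}

\end{document}
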